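\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rulethm}{Rule}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RA}{\mathcal R(A)}
\newcommand{\vm}{\hat v^{(m)}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Averages of unknown sample size]{Regularization from the average of an
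unknown number of measurements: necessary and sufficient noise conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}
A heuristic stopping rule applied to repeated measurements sees their mean, but
not how many were averaged. We determine when this is enough to solve a linear
ill-posed equation $Au=v$. For a known noise law, a consistent method exists if
and only if the error of naive inversion either tends to zero or stays bounded
away from zero in probability. For symmetric noise $\xi$ this becomes an
explicit tail criterion. In particular, if
$\PP(\|A^{-1}\xi\|>r)\asymp r^{-a}$, a consistent method exists exactly when
$a\ne1$. Bakushinskii's veto can therefore hold for a single, bounded,
completely known noise law. For compact $A$ and a Borel class of Gaussian laws
closed under adding independent Gaussian noise, a consistent method exists if
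and only if the propagated variances diverge at a common, arbitrarily slow,
rate. Whenever they do, the graph Laplacian assisted iteration
\texttt{E-IRMGL+}$\Psi$ converges under a new heuristic rule, which we analyze
for nonlinear problems in Hilbert spaces.
\end{quote}

\begin{description}
\item[Keywords] repeated measurements, heuristic stopping rule, Bakushinskii
veto, noise condition, graph Laplacian, ill-posed problems.
\item[MSC codes] 47A52, 65J20, 47J06, 62G20, 60B12.
\end{description}

\section{Introduction}
Reconstruction problems in tomography and signal processing commonly lead to an
operator equation
\begin{equation}\label{eq:model}
 \F(u)=v,\qquad \F:\D\subset\U\to\V,
\end{equation}
between separable real Hilbert spaces, whose solution does not depend
continuously on $v$. When the experiment can be repeated, one observes
$v_i=v+\xi_i$ with independent and identically distributed centered errors of
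finite variance, and works with the mean
\[
 \vm=v+\bar\xi_m,\qquad \bar\xi_m:=\frac1m\sum_{i=1}^m\xi_i .
\]
Its error is of order $m^{-1/2}$. Harrach, Jahn and Potthast \cite{HJP} showed
that for linear problems the knowledge of $m$ is all that is needed: an
\emph{a priori} parameter choice converges for every noise law. Averaged data
were subsequently used in other methods, see \cite{JW}.

Bajpai and Giri \cite{BG} apply to $\vm$ a Landweber-type iteration
\texttt{E-IRMGL+}$\Psi$, in which a graph Laplacian is rebuilt from each iterate
$u_k$. One of their stopping rules follows Hanke and Raus \cite{HR} and
minimizes $(k+\varrho)\|\F(u_k)-\vm\|^2$. It uses neither $m$ nor the scatter
of the measurements. Its analysis assumes that, with high probability,
\begin{equation}\label{eq:old}
 \|\F(u_k)-\vm\|\ge\kappa\|\vm-v\|\qquad\text{for all }k,
\end{equation}
and the assumption is justified by Bakushinskii's veto \cite{Bak}. That veto,
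however, concerns worst-case noise. It says nothing about averages drawn from
one fixed law. This raises the question studied here: \emph{for which noise laws
can the solution be recovered from the mean, without knowing how many
measurements were averaged?}

Several sufficient conditions for the convergence of heuristic rules are known.
Besides \eqref{eq:old}, there are the Muckenhoupt-type conditions of Kindermann
and Neubauer \cite{KN}. Kindermann, Pereverzyev Jr.\ and Pilipenko \cite{KPP}
verified these for Gaussian noise in mildly ill-posed problems and showed that
they fail in severely ill-posed ones. Recent analyses continue to impose
sufficient noise conditions \cite{SS,SBG}. For white noise, which does not take
values in $\V$, convergent heuristic methods were given by Bauer and Rei\ss{}
\cite{BR}, Becker \cite{Be} and Jahn \cite{Ja}. The work closest to our question
is \cite{Be}, which also proves a statistical veto. There the noise law may
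change with the noise level, so that the class of laws imitates worst-case
noise. For averaged data the law is fixed, and we know of no earlier
impossibility result or characterization.

We answer the question in three steps. First, we introduce a heuristic rule for
\texttt{E-IRMGL+}$\Psi$ and prove its convergence when the right-hand side of
\eqref{eq:old} is replaced by any prescribed positive sequence, however small
(Corollary~\ref{cor:rule}). Second, for an injective linear operator $A$ and an
arbitrary known noise law, we characterize the existence of a consistent
measurable function of $\vm$ (Theorem~\ref{thm:known}). For symmetric noise
such a function exists if and only if
\begin{equation}\label{eq:q}
 q(r):=\E\min\Big\{r,\frac{\|A^{-1}\xi_1\|^2}{r}\Big\}
\end{equation}
tends to $0$ or to $\infty$ as $r\to\infty$, where $\|A^{-1}\xi_1\|=\infty$ off
the range of $A$ (Theorem~\ref{thm:sym}). The central limit theorem does not
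decide the matter: in numerical differentiation, two noise laws with the same
covariance can fall on opposite sides. Third, for classes of Gaussian laws with
unknown covariance we find the exact condition and show that the new rule
attains it (Theorem~\ref{thm:gauss}). The negative results cover all measurable
reconstruction maps, including learned ones.

Section~\ref{sec:method} fixes the setting and states the stopping rule, and
Section~\ref{sec:rule} proves its convergence. Known noise laws are treated in
Section~\ref{sec:known} and Gaussian classes in Section~\ref{sec:gauss}.
Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes.
Estimates for sums of independent vectors are collected in
Appendix~\ref{app}.

\section{The \texttt{E-IRMGL+}$\Psi$ method and heuristic reconstruction}
\label{sec:method}
A \emph{noise law} is a centered Borel probability measure $P$ on $\V$ with
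finite second moment $\sigma^2$. The $\xi_i$ are independent with law $P$, so
$\E\|\bar\xi_m\|^2=\sigma^2/m$. We write $\B_r(x)$ for closed balls and put
$\B_r=\B_r(0)$. ``With high probability'' means with probability tending to one
as $m\to\infty$.

\subsection{Graphs and the iteration}
Let $\U=\ell^2(\mathcal S)$, where $\mathcal S$ is the node set of a countable
graph of bounded degree. For $\lambda>0$, the graph Laplacian built from $u$
acts on $u$ by
\[
 (\Delta_uu)(a)=\sum_{b\sim a}e^{-|u(a)-u(b)|^2/\lambda}\,(u(a)-u(b)).
\]
Since $t\mapsto te^{-t^2/\lambda}$ is Lipschitz, so is $u\mapsto\Delta_uu$.
Given data $y$ and an initial reconstructor $\Psi$, the iteration of \cite{BG}
is
\begin{equation}\label{eq:iter}
 u_0=\Psi(y),\qquad
 u_{k+1}=u_k-\alpha_k\F'(u_k)^*r_k-\beta_k\Delta_{u_k}u_k,\qquad
 r_k:=\F(u_k)-y,
\end{equation}
where
\[
 \alpha_k=\min\Big\{\frac{\zeta_0\|r_k\|}{\|\F'(u_k)^*r_k\|},\zeta_1\Big\},
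 \qquad
 \beta_k=\min\Big\{\frac{\min\{\nu_0\|r_k\|^2,\nu_1\}}{\|\Delta_{u_k}u_k\|},
 \nu_2\Big\}.
\]
The constants are positive, and a fraction with zero denominator is read as
$\infty$. The two corrections in \eqref{eq:iter} are the projections of
$\zeta_1\F'(u_k)^*r_k$ and $\nu_2\Delta_{u_k}u_k$ onto centered balls of radii
$\zeta_0\|r_k\|$ and $\min\{\nu_0\|r_k\|^2,\nu_1\}$. Under the following
assumption, $u_{k+1}$ is therefore a continuous function of $(u_k,y)$.

\subsection{Assumptions and stopping rule}
\begin{assumption}\label{ass}
The set $\D$ is closed and bounded, $\F$ and its Fr\'echet derivative are
continuous on $\D$, and $\Psi:\V\to\D$ is continuous. For some $\wp>0$ the ball
$\B:=\B_{3\wp}(\Psi(v))$ lies in $\D$, and the following hold.
\begin{enumerate}
\item[(A1)] $\|\F'(u)\|\le B$ on $\B$.
\item[(A2)] For some $\eta\in[0,1)$ and all $u,w\in\B$,
\[\|\F(u)-\F(w)-\F'(w)(u-w)\|\le\eta\|\F(u)-\F(w)\|.\]
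\item[(A3)] Equation \eqref{eq:model} has a solution
$\hat u\in\B_\wp(\Psi(v))$.
\item[(A4)] $c_0:=(1-\eta)\min\{\zeta_0/B,\zeta_1\}-\nu_0(\wp+\nu_1)
-\zeta_0^2>0$.
\end{enumerate}
\end{assumption}
Condition (A4) is met by choosing $\zeta_0$ and then $\nu_0$ small.

A \emph{gauge} is a nondecreasing unbounded function
$\omega:\{0,1,\dots\}\to[1,\infty)$, extended by $\omega(\infty)=\infty$. For
every sequence of positive integers $f(m)$ there is a gauge with
\begin{equation}\label{eq:gauge}
 \omega(f(m))\le\sqrt m\qquad\text{for all }m\ge1,
\end{equation}
namely $\omega(k)^2=\min\{m\ge1:\max\{f(m),m\}\ge k\}$.

\begin{rulethm}[Residual budget]\label{rule}
Fix a gauge $\omega$ and $\Lambda>\wp^2/(2c_0)$. Let $N=N(y)$ be the supremum of
all $k\ge0$ such that
\[
 u_0,\dots,u_k\in\D\qquad\text{and}\qquad\sum_{j<k}\|r_j\|^2\le\Lambda .
\]
Return $u_{k^*}$, where $k^*=\min\{N,\lfloor\omega(N)\rfloor\}$ if $N<\infty$.
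By convention $k^*=0$ if $N=\infty$.
\end{rulethm}
Exact data never exhaust the budget $\Lambda$, so the time taken to exhaust it
measures the quality of the data. The rule involves neither $m$ nor $\sigma$.

\subsection{Heuristic methods for linear problems}
Throughout, $A:\U\to\V$ is a bounded injective linear operator with non-closed
range $\RA$.

\begin{definition}
A \emph{heuristic method} is a Borel map $T:\V\to\U$. It is \emph{consistent}
for $P$ on a set $M\subset\U$ if $T(Au+\bar\xi_m)\to u$ in probability for every
$u\in M$.
\end{definition}
The map $T$ may be designed with full knowledge of $A$ and of the admissible
laws, but it cannot depend on $m$. Taking $\F=A$, $\Psi=0$ and $\D=\B_{3\wp}$,
with parameters satisfying (A4), Rule~\ref{rule} defines a heuristic method
$T_{\omega,\wp}$. Assumption~\ref{ass} then holds for every solution in
$\B_\wp$.

Put $|y|_A=\|A^{-1}y\|$ for $y\in\RA$, and $|y|_A=\infty$ otherwise. Let
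$\Phi_0=0$ and, for $k\ge1$,
\[
 \Phi_k(y):=\min_{x\in\U}\big\{\|x\|^2+k\|Ax-y\|^2\big\}
 =\langle(AA^*+k^{-1}I)^{-1}y,y\rangle .
\]
Then $\Phi_k^{1/2}$ is a continuous norm for $k\ge1$, and
$\Phi_k(y)\uparrow|y|_A^2$ by weak compactness of balls. In particular $\RA$ is
a Borel set. On it, $A^{-1}$ is Borel as a pointwise limit of Tikhonov
operators. A \emph{covariance} is a positive semidefinite trace class operator.
The \emph{propagated variance} of a covariance $C$ on $\V$ is
\[
 V_C(k):=\E\,\Phi_k(Z)=\tr\big(C(AA^*+k^{-1}I)^{-1}\big),
 \qquad Z\sim\mathcal N(0,C).
\]

We use four standard facts about Polish spaces \cite{Ke}. Nonempty open sets
are not meager. A nonmeager Borel set is comeager in some nonempty open set.
For a Borel set $H$, the map $\mu\mapsto\mu(H)$ is Borel for the weak topology
on probability measures. Every nonempty Borel set is a continuous image of a
complete separable metric space.

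\section{Convergence analysis under the residual budget rule}\label{sec:rule}
\subsection{Convergence for exact data}
The first lemma adapts the arguments of \cite{HNS,BG}.

\begin{lemma}\label{lem:exact}
Let Assumption~\ref{ass} hold, and put $c_1=\zeta_1^2(1+\eta)^2/(2c_0)$.
\begin{enumerate}
\item[(i)] If $w\in\B$ solves \eqref{eq:model} and $u_k\in\B\cap\B_\wp(w)$, then
\[\|u_{k+1}-w\|^2\le\|u_k-w\|^2+c_1\|y-v\|^2.\]
\item[(ii)] For $y=v$ the iterates stay in $\B_\wp(\hat u)$, satisfy
$\sum_k\|r_k\|^2\le\wp^2/(2c_0)$, and converge to a solution $u^\dagger$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\delta=\|y-v\|$. By (A2),
$\|\F'(u_k)(u_k-w)-r_k\|\le\eta\|r_k\|+(1+\eta)\delta$. The step sizes satisfy
$\min\{\zeta_0/B,\zeta_1\}\le\alpha_k\le\zeta_1$ and
$\beta_k\|\Delta_{u_k}u_k\|\le\nu_0\|r_k\|^2$. Moreover
$\|u_{k+1}-u_k\|^2\le2(\zeta_0^2+\nu_0\nu_1)\|r_k\|^2$. Expanding the square
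gives
\begin{equation}\label{eq:descent}
 \|u_{k+1}-w\|^2-\|u_k-w\|^2
 \le-2c_0\|r_k\|^2+2\zeta_1(1+\eta)\delta\|r_k\|.
\end{equation}
Maximizing over $\|r_k\|$ proves (i).

For $\delta=0$ and $w=\hat u$, induction in \eqref{eq:descent} gives the first
two claims of (ii), and shows that $\|u_k-\hat u\|$ is nonincreasing. Given
$k\le l$, let $n\in[k,l]$ minimize $\|r_n\|$. For $j\in[k,l]$, (A2) yields
$\|\F'(u_j)(u_n-\hat u)\|\le3(1+\eta)\|r_j\|$. Hence, for $i\in\{k,l\}$,
\begin{align*}
 \|u_i-u_n\|^2
 &=\|u_i-\hat u\|^2-\|u_n-\hat u\|^2-2\langle u_i-u_n,u_n-\hat u\rangle\\
 &\le\|u_i-\hat u\|^2-\|u_n-\hat u\|^2
 +2\big(3\zeta_1(1+\eta)+\nu_0\wp\big)\sum_{j\ge k}\|r_j\|^2 .
\end{align*}
The right-hand side tends to zero as $k\to\infty$, uniformly in $l$. Thus
$(u_k)$ is Cauchy, and its limit is a solution because $r_k\to0$.
\end{proof}

\subsection{Convergence for noisy data}
We write $u_k^{(m)}$, $r_k^{(m)}$, $N_m$ and $k_m^*$ for the quantities computed
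from $y=\vm$.

\begin{theorem}\label{thm:rule}
Let Assumption~\ref{ass} hold. If $\omega(N_m)/m\to0$ in probability, then
\[
 \lim_{m\to\infty}\E\|u^{(m)}_{k_m^*}-u^\dagger\|^p=0
 \qquad\text{for every }0<p<\infty .
\]
\end{theorem}
\begin{proof}
The exact iterates are interior points of $\D$, and their squared residuals sum
to less than $\Lambda$. By continuity, for every fixed $k$ we have $N_m\ge k$
with high probability, and $u_k^{(m)}$ converges in probability to the exact
iterate $u_k$. By hypothesis $N_m$ is finite with high probability, so
$k_m^*\to\infty$ in probability. Since $m\|\bar\xi_m\|^2$ has mean $\sigma^2$,
the hypothesis also gives $k_m^*\|\bar\xi_m\|^2\to0$ in probability.

Let $0<\varepsilon<\wp$, and fix $k$ with $\|u_k-u^\dagger\|<\varepsilon/2$.
With high probability,
\[
 k\le k_m^*,\qquad\|u_k^{(m)}-u^\dagger\|\le\varepsilon/2,\qquad
 c_1k_m^*\|\bar\xi_m\|^2\le\varepsilon^2/2 .
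\]
Since $\B_\wp(u^\dagger)\subset\B$, Lemma~\ref{lem:exact}(i) applies inductively
with $w=u^\dagger$. It gives $\|u_j^{(m)}-u^\dagger\|\le\varepsilon$ for
$k\le j\le k_m^*$. This proves convergence in probability. The moments converge
because $\D$ is bounded.
\end{proof}

To verify the hypothesis for Gaussian noise we need a small ball estimate.

\begin{lemma}\label{lem:ball}
Let $P=\mathcal N(0,C)*P'$, where $C\ne0$ and $P'$ is any noise law. Then, for
$a>0$ and $k\ge1$,
\[
 \PP\big(\Phi_k(\bar\xi_m)\le a\big)\le2\sqrt{am/V_C(k)} .
\]
\end{lemma}
\begin{proof}
Condition on the contribution of $P'$. Then
$m\Phi_k(\bar\xi_m)=\sum_j(b_j+\sqrt{\lambda_j}\,g_j)^2$ in law, with
constants $b_j$, independent standard normal $g_j$, and
$\sum_j\lambda_j=V_C(k)$. Consequently
\[
 \E e^{-\Phi_k(\bar\xi_m)/(2a)}
 \le\prod_j\Big(1+\frac{\lambda_j}{am}\Big)^{-1/2}\le\sqrt{am/V_C(k)} .
\]
Markov's inequality and $\sqrt e<2$ finish the proof.
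\end{proof}

\begin{corollary}\label{cor:rule}
Under Assumption~\ref{ass}, the conclusion of Theorem~\ref{thm:rule} holds in
each of the following cases. In \textup{(ii)} and \textup{(iii)} we assume that
$\F(\D)-\F(\D)\subset A(\B_\rho)$ for some $\rho>0$.
\begin{enumerate}
\item[(i)] There are $\varepsilon_m>0$ with
$\omega(\lfloor\Lambda\varepsilon_m^{-2}\rfloor)=o(m)$ such that, with high
probability, $\|r_j^{(m)}\|\ge\varepsilon_m$ for all $j<N_m$.
\item[(ii)] $|\bar\xi_m|_A\to\infty$ in probability, and $\omega$ is a suitable
gauge depending only on $P,A,\rho,\Lambda$.
\item[(iii)] $P=\mathcal N(0,C)*P'$ for some noise law $P'$, and
$V_C(k)/\omega(k)\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), $N_m\le\Lambda\varepsilon_m^{-2}$ with high probability. For the
other cases put $a=\rho^2+\Lambda$. If $N_m\ge k\ge1$, then
$k\|r_j^{(m)}\|^2\le\Lambda$ for some $j<k$. Also $r_j^{(m)}=Ax-\bar\xi_m$ with
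$\|x\|\le\rho$. Therefore
\begin{equation}\label{eq:NPhi}
 N_m\ge k\quad\Longrightarrow\quad\Phi_k(\bar\xi_m)\le a .
\end{equation}
In case (ii), choose $f(m)$ with
$\PP(\Phi_{f(m)}(\bar\xi_m)\le a<|\bar\xi_m|_A^2)\le1/m$. Then $N_m<f(m)$ with
high probability, and the gauge \eqref{eq:gauge} works. In case (iii), fix
$\gamma>0$ and let $k=k(m)$ be least with $\omega(k)>\gamma m$. Then
$k\to\infty$, and \eqref{eq:NPhi} and Lemma~\ref{lem:ball} give
\[
 \PP\big(\omega(N_m)>\gamma m\big)
 \le2\sqrt{a\,\omega(k)/(\gamma V_C(k))}\to0. \qedhere
\]
\end{proof}

\begin{remark}
If $\sigma>0$, the central limit theorem shows that \eqref{eq:old} implies the
residual bound in (i) with $\varepsilon_m=1/m$. The gauge
$\omega(k)=\log(e+k)$ already allows $\varepsilon_m=e^{-o(m)}$, and by
\eqref{eq:gauge} every positive sequence is allowed by some gauge. Conditions
(ii) and (iii) do not involve the iterates or the unknown solution.
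\end{remark}

\section{Convergence analysis under a known noise law}\label{sec:known}
We now turn to the equation $Au=v$ and to arbitrary heuristic methods. Whenever
it is defined, we write $\bar x_m=A^{-1}\bar\xi_m$ for the error of naive
inversion.

\subsection{Construction of consistent methods}
A very crude estimate of $m$ suffices for consistency.

\begin{lemma}\label{lem:count}
Let $\mathcal P$ be a class of noise laws. Under either of the following
conditions, one heuristic method is consistent on $\U$ for all
$P\in\mathcal P$.
\begin{enumerate}
\item[(i)] There are a Borel map $n:\V\to\{1,2,\dots\}$ and positive integers
$f(m)$ such that, for all $u\in\U$ and $P\in\mathcal P$, $n(Au+\bar\xi_m)$ tends
to infinity in probability and is at most $f(m)$ with high probability.
\item[(ii)] There are positive integers $k_n$ such that, for all
$P\in\mathcal P$,
\[\PP\big(\Phi_{k_n}(\bar\xi_m)\le n\text{ for some }n\ge m\big)\to0.\]
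\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $\omega$ from \eqref{eq:gauge}, and put $\alpha=1/\omega(n(y))$ and
$T(y)=(A^*A+\alpha I)^{-1}A^*y$. For $y=Au+\bar\xi_m$,
\[
 \|T(y)-u\|\le\alpha\|(A^*A+\alpha I)^{-1}u\|+\|\bar\xi_m\|/\sqrt\alpha .
\]
Here $\alpha\to0$ in probability, and $\alpha\ge m^{-1/2}$ with high
probability. Both terms thus tend to zero.

(ii) Let $n(y)$ be the largest $n$ with $\Phi_{k_n}(y)\le n/4$, and let $n(y)=1$
if there is no largest one. Recall that $\Phi_k(Au)\le\|u\|^2$, and let
$y=Au+\bar\xi_m$. With high probability,
$\Phi_{k_n}(y)^{1/2}>\sqrt n-\|u\|\ge\sqrt n/2$ for all $n\ge m$. For each fixed
$n>4\|u\|^2$, continuity gives $\Phi_{k_n}(y)\le n/4$ with high probability.
Thus (i) holds with $f(m)=m$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\PP(|\bar\xi_m|_A\le\varepsilon)\to0$ for some $\varepsilon>0$, then some
heuristic method is consistent for $P$ on $\U$.
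\end{lemma}
\begin{proof}
Suppose first that $P(\RA)<1$. Choose $k_n$ so large that
\[
 \PP\big(\bar\xi_m\notin\RA,\ \Phi_{k_n}(\bar\xi_m)\le n\big)\le2^{-n}
 \qquad\text{for all }m\le n .
\]
By Lemma~\ref{lem:out}, $\bar\xi_m\notin\RA$ with high probability. Hence
Lemma~\ref{lem:count}(ii) applies.

Now let $P(\RA)=1$, and let $E_n$ be the spectral projection of $A^*A$ for
$[0,1/n)$. Then $\|E_nx\|\downarrow0$ and $\|x-E_nx\|\le\sqrt n\|Ax\|$. For
$y\in\RA$ let $n(y)$ be the least $n$ with $\|E_nA^{-1}y\|\le\varepsilon/2$, and
put $n(y)=1$ elsewhere. For each fixed $n$ with $\|E_nu\|\le\varepsilon/4$,
\[
 \|E_n(u+\bar x_m)\|\ge\|\bar x_m\|-\sqrt n\|\bar\xi_m\|-\varepsilon/4
 >\varepsilon/2
\]
with high probability. So $n(Au+\bar\xi_m)\to\infty$ in probability. Choose
$f(m)\ge m$ with $\PP(\|E_{f(m)}\bar x_m\|>\varepsilon/4)\le1/m$. Then
$n(Au+\bar\xi_m)\le f(m)$ with high probability, and
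Lemma~\ref{lem:count}(i) applies.
\end{proof}

\subsection{Two obstructions}
Both obstructions come from solutions built out of copies of the noise. The
first applies when the error of naive inversion keeps returning to arbitrarily
small nonzero scales:
\begin{equation}\label{eq:scales}
 \text{for every $b>0$ there is $a\in(0,b)$ with}\quad
 \limsup_{m\to\infty}\PP\big(a<|\bar\xi_m|_A\le b\big)>0 .
\end{equation}

\begin{lemma}\label{lem:scales}
Under \eqref{eq:scales}, no heuristic method is consistent for $P$ on any ball
$\B_\wp$, $\wp>0$.
\end{lemma}
\begin{proof}
Suppose that $T$ is consistent on $\B_\wp$. Choose inductively $0<a_i<b_i$ with
$\sum_ib_i\le\wp$ and $4b_{i+1}\le a_i$, together with numbers $p_i>0$ and
infinite sets of integers $M_i$ such that
\[
 \PP(a_i<|\bar\xi_m|_A\le b_i)\ge p_i\qquad(m\in M_i).
\]
Let the vectors $x_{i,m}$ be independent, with $x_{i,m}$ distributed as
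$\bar x_m$ conditioned on this event. Give $\mathcal M=\prod_{i\ge1}M_i$ the
product of the discrete topologies. For $\mathbf m=(m_i)\in\mathcal M$ put
$x(\mathbf m)=\sum_ix_{i,m_i}$, and define
\[
 H_i=\Big\{\mathbf m:\ \PP\big(a_i/2<\|T(Ax(\mathbf m))-x(\mathbf m)\|<2b_i
 \big)>\tfrac12\Big\}.
\]
The law of $x(\mathbf m)$ is weakly continuous in $\mathbf m$, so the $H_i$ are
Borel. They are pairwise disjoint because the intervals $(a_i/2,2b_i)$ are.

Fix $i$ and all coordinates except $m_i$. The vector $u=\sum_{j\ne i}x_{j,m_j}$
lies in $\B_\wp$, and we take it independent of the noise. By consistency and
dominated convergence,
\[
 \PP\big(\|T(Au+Ax_{i,m})-u\|\ge a_i/2\big)
 \le p_i^{-1}\PP\big(\|T(Au+\bar\xi_m)-u\|\ge a_i/2\big)\to0
\]
as $m\to\infty$ in $M_i$. Since $a_i<\|x_{i,m}\|\le b_i$, it follows that $H_i$
meets every line of $\mathcal M$ in the $i$-th coordinate direction.

Put $H_0=\mathcal M\setminus\bigcup_{i\ge1}H_i$. Some $H_j$ with $j\ge0$ is
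nonmeager. It is then comeager in a cylinder $O$ obtained by fixing the first
$n$ coordinates. Take $i>\max\{n,j\}$. The union of all lines in direction $i$
that meet $O\setminus H_j$ is meager. Indeed, it is covered by the images of
$O\setminus H_j$ under the identity and the countably many homeomorphisms that
exchange two values of $m_i$. Hence some line in direction $i$ lies entirely in
$H_j$. It does not meet $H_i$, a contradiction.
\end{proof}

The second obstruction is quantitative. For $K>0$ put
\[
 \mathcal E_T(K)=\sup_{u\in\U}\,\limsup_{m\to\infty}\,
 \PP\big(\|T(Au+\bar\xi_m)-u\|>K\big).
\]
It says that if naive inversion succeeds along a subsequence with probability
bounded below, then no heuristic method is much better than naive inversion
along the whole sequence. The proof uses the averaging device familiar from the
construction of invariant means.

\begin{lemma}\label{lem:prior}
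Suppose that $\PP(|\bar\xi_{m_i}|_A\le4^{-i})\ge p>0$ for some
$m_1<m_2<\cdots$. Then every heuristic method $T$ satisfies
\[
 \mathcal E_T(K)\ge\frac p{1+p}\limsup_{m\to\infty}
 \PP\big(|\bar\xi_m|_A>3K\big)\qquad\text{for all }K>0 .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:out}, $P(\RA)=1$. Let $\mu_i$ be the law of $\bar x_{m_i}$
conditioned on $\|\bar x_{m_i}\|\le4^{-i}$, and put
\[
 \pi_i=2^{-i}\sum_{l=0}^{2^i-1}\mu_i^{*l},\qquad\pi=\pi_1*\pi_2*\cdots .
\]
The infinite convolution exists because $\pi_i$ is carried by $\B_{2^{-i}}$.
Fix $m$, and let $\pi'$ be the convolution of $\pi$ with the law of $\bar x_m$.
Since $\pi_i*\mu_i-\pi_i=2^{-i}(\mu_i^{*2^i}-\delta_0)$, we have
$\pi'(H)\le(\pi'*\mu_i)(H)+2^{-i}$ for every Borel set $H$.

Take $H=\{x:\|T(Ax)-x\|>2K\}$. Once $4^{-i}\le K$,
\[
 (\pi'*\mu_i)(H)\le\frac1p\int
 \PP\big(\|T(Au+\bar\xi_{m_i})-u\|>K\big)\,\pi'(du).
\]
Letting $i\to\infty$, the reverse Fatou lemma gives
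$\pi'(H)\le\mathcal E_T(K)/p$. Now let $u\sim\pi$ be independent of the noise,
so that $u+\bar x_m\sim\pi'$. The triangle inequality yields
\[
 \PP(\|\bar x_m\|>3K)\le\mathcal E_T(K)/p
 +\PP\big(\|T(Au+\bar\xi_m)-u\|>K\big).
\]
The measure $\pi$ does not depend on $m$. A second application of the reverse
Fatou lemma, as $m\to\infty$, proves the claim.
\end{proof}

\subsection{The criterion}
We can now state the main results of this section.

\begin{theorem}\label{thm:known}
Let $P$ be any noise law. There is a heuristic method consistent for $P$ on
$\U$ if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $|\bar\xi_m|_A\to0$ in probability;
\item[(ii)] $\PP(|\bar\xi_m|_A\le\varepsilon)\to0$ for some $\varepsilon>0$.
\end{enumerate}
Condition \textup{(ii)} holds whenever $P(\RA)<1$.
\end{theorem}
\begin{proof}
Under (i), take $T=A^{-1}$ on $\RA$ and $T=0$ elsewhere. Under (ii), use
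Lemma~\ref{lem:gap}. The last assertion follows from Lemma~\ref{lem:out}.

Conversely, let $T$ be consistent and suppose that (ii) fails. By
Lemma~\ref{lem:scales}, condition \eqref{eq:scales} fails too. So there is $b>0$
with $\PP(a<|\bar\xi_m|_A\le b)\to0$ for every $a>0$. Define $p$ by
$2p=\limsup_m\PP(|\bar\xi_m|_A\le b)$. It is positive because (ii) fails. Then
$\limsup_m\PP(|\bar\xi_m|_A\le a)\ge2p$ for every $a>0$, and
Lemma~\ref{lem:prior} applies. Since $\mathcal E_T(K)=0$ for all $K>0$, it gives
(i).
\end{proof}

For symmetric noise the criterion can be read off from the law of one
measurement, and an \emph{a priori} bound on the solution makes no difference.

\begin{theorem}\label{thm:sym}
Let $P$ be a symmetric noise law, and let $q$ be given by \eqref{eq:q}. The
following are equivalent.
\begin{enumerate}
\item[(a)] Some heuristic method is consistent for $P$ on $\U$.
\item[(b)] Some heuristic method is consistent for $P$ on some ball $\B_\wp$,
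$\wp>0$.
\item[(c)] Either $q(r)\to0$ or $q(r)\to\infty$ as $r\to\infty$.
\end{enumerate}
If $q(r)\to0$, naive inversion is consistent. If $q(r)\to\infty$, then for every
$\wp$ the method $T_{\omega,\wp}$ is consistent on $\B_\wp$ for a suitable
gauge $\omega$.
\end{theorem}
\begin{proof}
If $P(\RA)<1$, then $q(r)\to\infty$, and $|\bar\xi_m|_A\to\infty$ in probability
by Lemma~\ref{lem:out}. If $P(\RA)=1$, Lemma~\ref{lem:q} shows that
$|\bar\xi_m|_A$ tends in probability to $0$ or $\infty$ when $q$ does. So (c)
implies (a) by Theorem~\ref{thm:known}, and the last two assertions follow with
Corollary~\ref{cor:rule}(ii). Clearly (a) implies (b). If (c) fails, then
\eqref{eq:scales} holds by Lemma~\ref{lem:crit}, and Lemma~\ref{lem:scales}
excludes (b).
\end{proof}

\section{Convergence analysis under an unknown Gaussian covariance}
\label{sec:gauss}
Each single Gaussian law satisfies the criterion of Theorem~\ref{thm:known},
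since $\bar\xi_m$ then has the law of $\xi_1/\sqrt m$. We now ask for one method
that serves a whole class $\K$ of covariances. We call $\K$ \emph{upward closed}
if every covariance $C'\ge C$ with $C\in\K$ belongs to $\K$. This means that
admissible noise stays admissible when an independent Gaussian source is added.

In this section $A$ is compact, and covariances carry the trace norm
$\|\cdot\|_1$. A set of covariances has a \emph{common rate} if there is one
gauge $\omega$ with $V_C(k)/\omega(k)\to\infty$ for each $C$ in the set. A
covariance is \emph{smooth} if it equals $AQA^*$ for a covariance $Q$ on $\U$.

\subsection{Preliminary analysis}
\begin{lemma}\label{lem:ideal}
A countable union of sets with a common rate has a common rate. The closure of
a set without a common rate contains a smooth covariance.
\end{lemma}
\begin{proof}
For the first claim, replace the gauges $\omega_n$ by the gauge
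$\min_n(\omega_n+n)$.

Let $\mathcal L$ have no common rate. Then $h(k)=\inf_{C\in\mathcal L}V_C(k)$ is
bounded, since otherwise $1+\sqrt h$ would be a suitable gauge. Choose
$C_k\in\mathcal L$ with $\sup_kV_{C_k}(k)<\infty$. Put
$G_k=(AA^*+k^{-1}I)^{1/2}$ and $Q_k=G_k^{-1}C_kG_k^{-1}$, so that
$\tr Q_k=V_{C_k}(k)$. A subsequence of $(Q_k)$ converges in the weak operator
topology to a covariance $Q$. The $G_k$ converge in norm to the compact operator
$G=(AA^*)^{1/2}$. Approximating $G$ by operators of finite rank shows that
$C_k=G_kQ_kG_k\to GQG$ in trace norm along the subsequence. By polar
decomposition $G=AW$ with $W$ bounded, so $GQG=A(WQW^*)A^*$ is smooth.
\end{proof}

The next lemma shows that any given method fails for a generic covariance.

\begin{lemma}\label{lem:generic}
Let $(Q_i)_{i\in J}$ be a countable family of covariances on $\U$, and let
$a_i>0$ satisfy $\tr(AQ_iA^*)\le a_i$. Suppose that there are indices with
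arbitrarily small $a_i$ for which $Q_i$ is an orthogonal projection of rank one.
Consider the Polish space
\[
 \Theta=\Big\{t\in[0,\infty)^J:\sum_ia_it_i<\infty\Big\},\qquad
 d(t,t')=\sum_ia_i|t_i-t_i'|,
\]
and put $C(t)=\sum_it_iAQ_iA^*$. For every heuristic method $T$ and every
$\wp>0$, the set $\mathcal G$ of those $t$ for which $T$ is consistent for
$\mathcal N(0,C(t))$ on $\B_\wp$ is meager.
\end{lemma}
\begin{proof}
Put $\theta=\wp/3$ and
\[
 H=\big\{t\in\Theta:\ \PP(\|T(Z)\|\le\theta/16)\ge\tfrac12
 \text{ for }Z\sim\mathcal N(0,C(t))\big\}.
\]
This set is Borel, since $t\mapsto\mathcal N(0,C(t))$ is weakly continuous.
Suppose that $\mathcal G$ is nonmeager. Consistency at $u=0$ shows that each
$t\in\mathcal G$ satisfies $t/m\in H$ for all large $m$. Hence, for some $m_0$,
the Borel set $\{t:t/m\in H\text{ for all }m\ge m_0\}$ is comeager in a nonempty
open set $O$. Thus $H$ is comeager in the open set $m^{-1}O$ for every
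$m\ge m_0$.

Choose a finitely supported $s'\in O$, and let
$x\sim\mathcal N(0,\sum_is_i'Q_i)$. Fix $m\ge m_0$ with
$\PP(\|x\|>\sqrt m\,\theta/8)\le0.05$. Next choose $i$ with $Q_i=w\otimes w$,
$\|w\|=1$, and with $a_i$ so small that
\[
 s:=s'/m+\theta^2\mathbf 1_{\{i\}}\in m^{-1}O .
\]
Put $u=x/\sqrt m+\theta gw$, where $g$ is standard normal and independent of
$x$. Then $Au\sim\mathcal N(0,C(s))$. Since $\PP(1/4\le|g|\le2)>0.75$,
\begin{equation}\label{eq:07}
 \PP(\theta/8\le\|u\|\le\wp)\ge0.7 .
\end{equation}

For each integer $l\ge1$, the map $t\mapsto s+t/l$ is a homeomorphism from the
dense open set $\{t:t_j>0\text{ whenever }s_j>0\}$ onto an open subset of
$\Theta$. So preimages of meager sets under it are meager. We can therefore
choose $t\in\mathcal G$ such that no point $s+t/l$ lies in
$(m^{-1}O)\setminus H$. As $s+t/l\to s$, we have $s+t/l\in H$ for all large $l$.

Let the noise have law $\mathcal N(0,C(t))$ and be independent of $u$. Then
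$Au+\bar\xi_l\sim\mathcal N(0,C(s+t/l))$, so
$\PP(\|T(Au+\bar\xi_l)\|>\theta/16)\le1/2$ for large $l$. By consistency and
\eqref{eq:07}, the lower limit of this probability is at least $0.7$, a
contradiction.
\end{proof}

\subsection{The criterion}
\begin{theorem}\label{thm:gauss}
Let $A$ be compact, and let $\K$ be a nonempty, upward closed Borel set of
covariances. The following are equivalent, consistency being required for all
laws $\mathcal N(0,C)$ with $C\in\K$.
\begin{enumerate}
\item[(a)] Some heuristic method is consistent on $\U$.
\item[(b)] Some heuristic method is consistent on some ball $\B_\wp$, $\wp>0$.
\item[(c)] $\K$ has a common rate.
\item[(d)] There is a gauge $\omega$ such that $T_{\omega,\wp}$ is consistent on
$\B_\wp$ for every $\wp>0$.
\end{enumerate}
\end{theorem}
The tree construction below is the one used for Hurewicz-type dichotomies by
Kechris, Louveau and Woodin (see \cite[Section 21.F]{Ke}) and by Solecki
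\cite{So}. The form of (c) was suggested by Talagrand's description of meager
filters \cite{Ta}.

\begin{proof}
Assume (c), with gauge $\omega$. Corollary~\ref{cor:rule}(iii) gives (d). Choose
$k_n\uparrow\infty$ with $\omega(k_n)\ge n^6$. For $C\in\K$ and large $m$,
Lemma~\ref{lem:ball} gives $\PP(\Phi_{k_n}(\bar\xi_m)\le n)\le2n^{-2}$ for all
$n\ge m$. So (a) follows from Lemma~\ref{lem:count}(ii). Each of (a) and (d)
implies (b). It remains to show that (b) fails when $\K$ has no common rate.

\medskip\noindent\textbf{Step 1.}
Write $\K=\varphi(X)$, where $X$ is a complete separable metric space and
$\varphi$ is continuous. Let $X_0$ be the union of all open sets whose image has
a common rate. Countably many of them cover $X_0$, so $\varphi(X_0)$ has a common
rate by Lemma~\ref{lem:ideal}. Hence $X'=X\setminus X_0$ is closed and nonempty.
If $O$ is open and meets $X'$, then $\varphi(O\cap X')$ has no common rate, for
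otherwise $\varphi(O)$ would have one. By Lemma~\ref{lem:ideal}, the image of
every nonempty relatively open subset of $X'$ has a smooth covariance in its
closure.

\medskip\noindent\textbf{Step 2.}
For each finite sequence $s$ of positive integers, we construct a nonempty
relatively open set $O_s\subset X'$ and a smooth covariance
$C_s\in\overline{\varphi(O_s)}$. We write $|s|$ for the length of $s$, and $sj$
for its extension by $j$. Start with $O_\emptyset=X'$. Once $O_s$ is chosen,
Step~1 provides $C_s$. For $j\ge1$, choose $O_{sj}$ of diameter at most
$2^{-|s|}$, with closure inside the nonempty open set
$\{x\in O_s:\|\varphi(x)-C_s\|_1<1/j\}$. Then
\[
 \|C_{sj}-C_s\|_1\le1/j .
\]
Along an infinite branch the sets $O_s$ shrink to a point $x\in X'$, by
completeness. By continuity, the $C_s$ along that branch converge to
$\varphi(x)\in\K$.

\medskip\noindent\textbf{Step 3.}
We next find covariances $Q_{sj}$ on $\U$ with
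\begin{equation}\label{eq:major}
 C_{sj}-C_s\le AQ_{sj}A^*,\qquad\tr(AQ_{sj}A^*)\le a_{sj}:=3/j .
\end{equation}
Write $C_{sj}-C_s=AMA^*$ with $M$ self-adjoint and of trace class. Choose a
self-adjoint $M'$ of finite rank with $\|A\|^2\|M-M'\|_1\le1/j$. The operator
$|AM'A^*|$ has finite rank, range in $\RA$, and trace at most $2/j$. It
therefore equals $AQ'A^*$ for a covariance $Q'$, and $Q_{sj}=Q'+|M-M'|$
satisfies \eqref{eq:major}. For the root, write $C_\emptyset=AQ_\emptyset A^*$
and put $a_\emptyset=1+\tr C_\emptyset$.

\medskip\noindent\textbf{Step 4.}
Choose unit vectors $w_n$ with $Aw_n\to0$, and add the projections
$w_n\otimes w_n$, with weights $\|Aw_n\|^2$, to the family $(Q_s)$. The enlarged
family satisfies the hypotheses of Lemma~\ref{lem:generic}. For each $s$, the
set $\{t\in\Theta:t_{sj}>1\text{ for some }j\}$ is open, and it is dense because
$a_{sj}\to0$. The intersection $\Theta_1$ of all these sets with
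$\{t_\emptyset>1\}$ is thus nonmeager.

For $t\in\Theta_1$ there is an infinite branch on which all $t_s$ exceed $1$.
Summing \eqref{eq:major} along it gives $C_s\le C(t)$ at each of its nodes. By
Step~2, $C(t)$ dominates an element of $\K$, so $C(t)\in\K$. A method as in (b)
would be consistent for every $t\in\Theta_1$, contrary to
Lemma~\ref{lem:generic}.
\end{proof}

By Lemma~\ref{lem:ball} and monotone convergence, $V_C$ is unbounded exactly
when $\mathcal N(0,C)$ lies outside $\RA$ almost surely. This property alone is
not enough, and there is no weakest sufficient condition among the classes
considered.

\begin{corollary}\label{cor:none}
Let $A$ be compact. No heuristic method is consistent on a ball for all Gaussian
noise laws that lie outside $\RA$ almost surely. Every class satisfying the
conditions of Theorem~\ref{thm:gauss} is properly contained in another such
class.
\end{corollary}
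\begin{proof}
Given a gauge $\omega$, choose $k_n\uparrow\infty$ with $\omega(k_n)\ge n$, and
unit vectors $w_n$ with $k_n\|Aw_n\|^2\le2^{-n}$. For
$C=\sum_nAw_n\otimes Aw_n$ we have $V_C(k)=\sum_n\Phi_k(Aw_n)\to\infty$, whereas
$V_C(k_n)\le n+1$. So the upward closed Borel class
$\{C:\sup_kV_C(k)=\infty\}$ has no common rate. If $\K$ has the common rate
$\omega$, then $C\notin\K$, and $\K\cup\{C':C'\ge C\}$ has the common rate
$\min\{\omega,1+\sqrt{V_C}\}$.
\end{proof}

\begin{remark}
Upward closedness cannot be omitted from Theorem~\ref{thm:gauss}. Naive
inversion is consistent for all smooth covariances, and these have no common
rate.
\end{remark}

\section{Examples and comparison of the rules}\label{sec:ex}
\subsection{Numerical differentiation}
From \eqref{eq:q} we have $q(r)=\frac2r\int_0^rt\,\PP(|\xi_1|_A>t)\,dt$. Suppose
that $P$ is symmetric and $\PP(|\xi_1|_A>r)\asymp r^{-a}$. Then $q\to0$ for
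$a>1$, $q\asymp1$ for $a=1$, and $q\to\infty$ for $a<1$. By
Theorem~\ref{thm:sym}, a consistent heuristic method exists exactly when
$a\ne1$.

Let $A$ be the embedding of $H^1(0,1)$ into $L^2(0,1)$. Let each measurement be
disturbed by a tone of random frequency,
\[
 \xi(t)=\sqrt2\cos(Xt+\phi),
\]
where $X$ is standard Cauchy and $\phi$ is independent and uniform on
$[0,2\pi]$. This noise is bounded and symmetric. We have
$\|\xi\|_{H^1}/|X|\to1$ as $|X|\to\infty$, uniformly in $\phi$, so $a=1$. Hence
\emph{no heuristic method is consistent, even on a ball}.

The covariance function of $\xi$ is $e^{-|t-t'|}$. The Gaussian noise with this
covariance is the Ornstein--Uhlenbeck process, whose paths are almost surely not
in $H^1$. For that noise, Rule~\ref{rule} converges with a suitable gauge. Yet
$\sqrt m\,\bar\xi_m$ has the same limit law in $L^2(0,1)$ in both cases.

\subsection{Arbitrarily large errors}
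For any $A$ as in Section~\ref{sec:method}, put $b_j=2^{5^j}$ for $j\ge1$ and
choose unit vectors $w_j$ with $\|Aw_j\|\le1/b_j$. Let $\xi=\pm b_jAw_j$ with
probability $\frac12b_j^{-1/2}$ for each sign, and let $\xi=0$ otherwise. Then
$\|\xi\|\le1$ and
\[
 q(b_j)\ge b_j^{1/2}\to\infty,\qquad q(b_j^2)\le(j+2)\,b_j^{-1/2}\to0 .
\]
By Lemma~\ref{lem:q}, the hypothesis of Lemma~\ref{lem:prior} holds for every
$p<1$, and the upper limit in its conclusion equals one. Thus
$\mathcal E_T(K)\ge1/2$ for every heuristic method $T$ and every $K$, however
large. With $m$ known, Tikhonov regularization with parameter $m^{-1/2}$ is
consistent for the same noise.

\subsection{Comparison with the Hanke--Raus rule}
Let the noise be $\mathcal N(0,C)$, with $V_C(k)\to\infty$ and
$V_C(k)=o(\log k)$. Consider the linear Landweber iteration on $\U$ with
$u_0=0$ and constant step $0<\alpha<\|A\|^{-2}$. The spectral theorem gives
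$\sum_{j<k}\|r_j\|^2\le(1+1/\alpha)\Phi_k(\vm)$. For fixed $m$, the mean of this
sum is therefore $o(\log k)$. By Fatou's lemma,
$\inf_k(k+\varrho)\|r_k\|^2=0$ almost surely, although no residual vanishes. So
the Hanke--Raus functional has no minimizer. Rule~\ref{rule} converges for this
noise with the gauge $1+\sqrt{V_C}$.

\section{Concluding remarks}\label{sec:end}
The number of averaged measurements can be indispensable even when the noise law
is completely known. We have characterized when it can be dispensed with, for
every single noise law and, for compact operators, for every upward closed Borel
class of Gaussian laws. For such classes, \texttt{E-IRMGL+}$\Psi$ with the
residual budget rule converges whenever any heuristic method does.

The results concern consistency only. The necessity statements are proved for
linear operators, and Rule~\ref{rule} uses the radius $\wp$. A slowly growing
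gauge stops the iteration very early, and we make no claim about convergence
rates or numerical performance. The best rate attainable under a given gauge
remains open.

\appendix
\section{Estimates for sums of independent vectors}\label{app}
This appendix proves the estimates used in Section~\ref{sec:known}. The first is
a Hilbert space form of the Kolmogorov--Rogozin inequality, proved by Esseen's
method \cite{Es}.

\begin{lemma}\label{lem:KR}
Let $x_0,\dots,x_m$ be vectors in a Hilbert space, let $\epsilon_i$ be
independent uniform signs, and put $W=\sum_{i=1}^m\min\{1,\|x_i\|^2\}$. Then
\[
 \PP\Big(\Big\|x_0+\sum_{i=1}^m\epsilon_ix_i\Big\|\le1\Big)\le9/\sqrt W .
\]
\end{lemma}
\begin{proof}
Discard the zero vectors among $x_1,\dots,x_m$, and put
$w_i=\min\{1,\|x_i\|^2\}$. Let $g$ be standard Gaussian in the span of all the
vectors, so that $e^{-\|x\|^2/2}=\E e^{\mathrm i\langle g,x\rangle}$ there. By
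the inequalities of Markov and H\"older, the probability is at most
\[
 \sqrt e\;\E\prod_i|\cos\langle g,x_i\rangle|
 \le\sqrt e\prod_i\Big(\E|\cos\langle g,x_i\rangle|^{W/w_i}\Big)^{w_i/W}.
\]
The density of $\langle g,x_i\rangle$ modulo $\pi$ is at most
$1+1/\|x_i\|\le2/\sqrt{w_i}$, and
$\int_{-\pi/2}^{\pi/2}\cos^pt\,dt\le\sqrt{2\pi/p}$. Each inner expectation is
therefore at most $2\sqrt{2\pi/W}$. Finally, $2\sqrt{2\pi e}<9$.
\end{proof}

\begin{lemma}\label{lem:out}
If $P(\RA)<1$, then $\PP(\bar\xi_m\in\RA)\to0$.
\end{lemma}
\begin{proof}
Let $\xi_i',\xi_i''$ be independent with law $P$, and put
$d_i=(\xi_i'-\xi_i'')/2$. If $d_1\in\RA$ almost surely, then $P$ is carried by a
single coset of $\RA$, different from $\RA$. The mean $\bar\xi_m$ lies in that
coset.

Otherwise the number $W_m$ of indices $i\le m$ with $d_i\notin\RA$ tends to
infinity almost surely. Represent $\xi_i$ as
$(\xi_i'+\xi_i'')/2+\epsilon_id_i$, and condition on all $\xi_i',\xi_i''$ with
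$i\le m$. Their classes span a finite-dimensional subspace of the algebraic
quotient $\V/\RA$. Give it a Euclidean norm in which every nonzero class of a
$d_i$ has length at least one. Lemma~\ref{lem:KR} bounds the conditional
probability of $\bar\xi_m\in\RA$ by $\min\{1,9/\sqrt{W_m}\}$. Now take
expectations.
\end{proof}

In the last two proofs we write $x_i=A^{-1}\xi_i$ and $S_m=x_1+\dots+x_m$. The
first inequality below is the usual truncation bound from the weak law of large
numbers.

\begin{lemma}\label{lem:q}
Let $P$ be symmetric with $P(\RA)=1$. For $0<\varepsilon\le1\le K$,
\[
 \PP(\|\bar x_m\|>\varepsilon)\le\frac{q(m)}{\varepsilon^2},\qquad
 \PP(\|\bar x_m\|\le K)\le\frac{17K}{\sqrt{q(m)}} .
\]
\end{lemma}
\begin{proof}
The vectors $x_i\mathbf 1_{\{\|x_i\|\le m\}}$ are centered by symmetry. So the
first probability is at most
\[
 m\PP(\|x_1\|>m)
 +\frac{\E[\|x_1\|^2\mathbf 1_{\{\|x_1\|\le m\}}]}{\varepsilon^2m}
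 \le\frac{q(m)}{\varepsilon^2}.
\]
For the second, the variable $W=\sum_{i\le m}\min\{1,\|x_i\|^2/(Km)^2\}$ has
mean $w\ge q(m)/K^2$ and variance at most $w$. Attach independent signs to the
$x_i$, and apply Lemma~\ref{lem:KR} conditionally on the $x_i$. With Chebyshev's
inequality this gives $\PP(\|S_m\|\le Km)\le4/w+9\sqrt{2/w}$. For $w\ge1$ the
bound is at most $17/\sqrt w$, and for $w<1$ the claim is trivial.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $P$ be symmetric. If $\limsup_{r\to\infty}q(r)>0$ and
$\liminf_{r\to\infty}q(r)<\infty$, then \eqref{eq:scales} holds.
\end{lemma}
\begin{proof}
The second hypothesis forces $P(\RA)=1$. Put
$h(r)=r^{-1}\E[\|x_1\|^2\mathbf 1_{\{\|x_1\|\le r\}}]$, so that
$q(r)=r\PP(\|x_1\|>r)+h(r)$. The function $q$ is Lipschitz, and
$rq'(r)=q(r)-2h(r)$ almost everywhere. Choose $0<\kappa_1<\limsup q$ and a
finite $\kappa_2>\max\{\kappa_1,\liminf q\}$. We claim that there are
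arbitrarily large $r$ with
\begin{equation}\label{eq:goodr}
 q(r)\le\kappa_2,\qquad h(r)\ge\kappa_1/4 .
\end{equation}
If not, then $q'(r)\ge\kappa_1/(2r)$ for almost every large $r$ with
$\kappa_1\le q(r)\le\kappa_2$. Starting from a large $r$ with $q(r)>\kappa_1$,
the function $q$ then eventually stays at or above $\kappa_2$. This contradicts
the choice of $\kappa_2$.

Fix an integer $n\ge4/\kappa_1$. Let $r\to\infty$ subject to \eqref{eq:goodr},
and put $m=\lceil nr\rceil$. The event $\Gamma=\{\max_{i\le m}\|x_i\|\le r\}$
has probability at least $(1-\kappa_2/r)^m$, which tends to $e^{-n\kappa_2}$.
Given $\Gamma$, the $x_i$ are independent, symmetric and bounded by $r$. Thus
\[
 s^2:=\E\big[\|S_m\|^2\mid\Gamma\big]=\frac{mrh(r)}{\PP(\|x_1\|\le r)}\ge r^2,
 \qquad
 \E\big[\|S_m\|^4\mid\Gamma\big]\le3s^4+r^2s^2\le4s^4 .
\]
The inequalities of Paley--Zygmund and Markov give
\[
 \PP\big(s^2/2<\|S_m\|^2\le32s^2\mid\Gamma\big)
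 \ge\tfrac1{16}-\tfrac1{32}=\tfrac1{32}.
\]
Since $s^2/m^2=(1+o(1))h(r)/n$ and $\kappa_1/4\le h(r)\le\kappa_2$, we obtain
\[
 \limsup_{m\to\infty}\PP\Big(\frac{\kappa_1}{9n}<\|\bar x_m\|^2
 \le\frac{33\kappa_2}n\Big)\ge\frac{e^{-n\kappa_2}}{32}>0 .
\]
As $n$ can be arbitrarily large, \eqref{eq:scales} follows.
\end{proof}

\end{document}
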